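# A square-root law for the amplitude of synchronised modes in strongly connected networks with imprecise weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a network of noisy oscillators approaches an instability, one mode takes over and its eigenvector sets the amplitudes of the nodes. Perron–Frobenius theory controls this vector only if it is positive. We obtain a bound that needs neither positivity nor a spectral gap.

Consider any strongly connected directed graph with $m$ links and diameter $\Delta$. The weights may have either sign. They have bounded total input per node, are at least polynomially small in $m$, and carry independent relative errors with bounded density. Take any simple eigenvalue on the boundary of the convex hull of the spectrum, bounded away from zero. With high probability, the moduli of the entries of its eigenvector agree within a factor $\exp(C\sqrt{\Delta m}\log^2m)$. We construct signed networks that attain this exponent up to powers of $\log m$.

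For Wilson–Cowan chains with long-range links and such weights, in the linear noise approximation, the same bound limits the amplification at every coupling below the first instability, provided the network is strongly connected. If the first node receives no link, the amplification diverges at that instability.

## I. INTRODUCTION

Neural populations can turn the noise of their own finite size into rhythmic activity. A directed chain of Wilson–Cowan patches also amplifies these rhythms exponentially along its length [1], and feedforward pathways are a general source of amplification in stable linear networks [2].

Apicella, Busiello, Scarpetta and Suweis [3] added random long-range links to the chain. In their simulations the nodes locked in frequency and phase while their amplitudes became more alike. Networks in which no link entered the first node were an exception: they synchronised and amplified more than the chain. This suggests a general question. How unequal can the amplitudes of synchronised nodes be when every node influences every other?

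Near an instability, this is a question about an eigenvector at the edge of the spectrum. For a nonnegative matrix, the entries of the Perron vector differ by at most an exponential in the diameter; see [4] for random walks. An oscillatory instability, however, can select a complex eigenvector even when all weights are positive. Inputs to a node may then cancel.

Extensions of Perron–Frobenius theory to complex weights require structural conditions on the matrix [5]. Detailed eigenvector results exist for dense random matrices [6,7] and for particular random directed graphs [8,9], and pseudospectral bounds exist for general centred variance profiles [10]. For generic nonlinear dynamics on a strongly connected graph, a periodic orbit makes every node oscillate [11], but no lower bound on the amplitudes is given. We know of no earlier sharp bound of the kind below for a prescribed graph with prescribed signed weights.

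We show that imprecision in the weights can take the place of positivity, with a different law as the result. For $m$ links and diameter $\Delta$, the worst-case logarithm of the amplitude ratio is $\sqrt{\Delta m}$, up to logarithmic factors. It falls to $\Delta$, again up to logarithms, when the eigenvalue is isolated.

Section II defines the model. Section III states the upper bound, its sharpness and the consequences for neuromorphic networks. Section IV discusses the scope of the results, and the Appendices contain the proofs.

## II. THE MODEL

Consider a directed graph with $\Omega\ge2$ nodes and $m$ links, self-links being allowed. The link $a\to b$ has real weight $w_{ba}$. The coupling matrix is
$$
W=\sum_{a\to b}w_{ba}\,e_b(e_a-\theta e_b)^{T},\qquad \theta\in\{0,1\}. \tag{1}
$$
It is the adjacency matrix for $\theta=0$ and the Laplacian for $\theta=1$. For a strongly connected graph, $\Delta$ denotes the largest directed distance, so $1\le\Delta\le\Omega\le m$.

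Fix $\varepsilon\in(0,1/2]$ and $R\ge1$. We call the network **imprecise** if $w_{ba}=\bar w_{ba}\xi_{ba}$, where:

- the factors $\xi_{ba}\in[1/2,1]$ are independent, with densities at most $1/\varepsilon$;
- the nominal weights satisfy $|\bar w_{ba}|\ge m^{-R}$ and $\sum_a|\bar w_{ba}|\le R$.

For example, $\xi_{ba}$ may be uniform on $[1-\varepsilon,1]$. The graph and the nominal weights are otherwise arbitrary. Positive constants $C,c$ depend only on $\varepsilon$, $R$ and, where it occurs, the parameter $r$ below.

A point $\zeta\in\mathbb C$ is **outer** if it lies on the edge of an open half-plane containing no eigenvalue of $W$. The outer eigenvalues are those on the boundary of the convex hull of the spectrum. They include the rightmost eigenvalues and those of largest modulus. Let $n(\zeta,\gamma)$ be the number of eigenvalues within distance $\gamma$ of $\zeta$, with multiplicity. The **spread** of a nonzero vector is
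$$
\mathcal H(v)=\log\frac{\max_a|v_a|}{\min_a|v_a|}.
$$

For the neuromorphic application we take the balanced Wilson–Cowan network of [1,3], with equal volumes, local coupling $r$ and non-local coupling $D$. Here $\theta=1$. In the linear noise approximation, the excitatory and inhibitory fluctuations obey $\dot u=Ju+\text{unit white noise}$, where
$$
J=I\otimes E+W\otimes S,\qquad 
E=\begin{pmatrix}-1&-\omega_0\\ \omega_0&-1\end{pmatrix},\qquad 
S=\frac D4\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad \omega_0=\frac r4. \tag{2}
$$
Let $D_c$ be the smallest $D>0$ at which $J$ ceases to be stable. For $D<D_c$, let $\sigma_a$ be the height of the highest peak in the excitatory power spectrum of node $a$. The amplification factor of [3] is
$$
\mathcal A(D)=10\log_{10}\frac{\max_a\sigma_a}{\min_a\sigma_a}.
$$
The phase locking value $PLV_{ab}$ is the modulus of the time average of $e^{i(\phi_a-\phi_b)}$, where $\phi_a$ is the Hilbert phase of node $a$.

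## III. RESULTS

### A. Amplitudes at the edge of the spectrum

**Theorem 1.** *Let the network be imprecise and strongly connected. With probability at least $1-m^{-R}$, the eigenvector $v$ of every simple outer eigenvalue $\lambda$ with $|\lambda|\ge1/R$ satisfies*
$$
\mathcal H(v)\le C\sqrt{\Delta m}\,\log^2m. \tag{3}
$$
*On the same event, for every $\gamma\in[1/m,1]$,*
$$
\mathcal H(v)\le C\Big(\frac{\Delta\log m}{\gamma}+n(\lambda,\gamma)\Big)\log m. \tag{4}
$$

If only a bounded number of eigenvalues lie within a fixed distance of $\lambda$, then (4) gives $O(\Delta\log^2m)$. This is within one logarithm of the Perron–Frobenius bound.

The proof is in Appendix A. Its idea is that a node can stay nearly silent beside an active neighbour only if feedback cancels its input. Jensen's formula limits such cancellation to about $\exp(-\Delta/\gamma)$ at distance $\gamma$ outside the spectrum, as in Bode's sensitivity integral [12]. Further cancellation requires eigenvalues near $\lambda$, and imprecision allows only about $m\gamma$ of them. The two terms balance at $\gamma=\sqrt{\Delta/m}$.

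### B. Networks that attain the bound

One might expect (3) to be an artefact, with the true answer always close to $\Delta$. The next result rules this out.

**Theorem 2.** *Let the $\xi_{ba}$ be uniform on $[1-\varepsilon,1]$. Let $k\ge1$ be an integer and $M$ a power of two, and put $h=\log_2(kM)$. Suppose that $M\ge h^{40}$ and that $h$ is large enough in terms of $\varepsilon$. There is a strongly connected imprecise network with signed weights, $\theta=0$, $R=3$ and*
$$
k\le\Delta\le k+Ch,\qquad kM^2\le m\le CkM^2h^{16},
$$
*such that, with probability at least $1-1/m$, the rightmost eigenvalue is simple, lies in $(1,2)$, and has an eigenvector with*
$$
\mathcal H(v)\ge c\,kMh^{-41}\ge \frac{c\sqrt{\Delta m}}{\log^{50}m}.
$$

The square-root law is thus sharp for diameters from $\log m$ to $m/\operatorname{polylog}m$. Even in a small-world network, with every weight uncertain by a fixed percentage, the leading mode can have amplitude ratio $\exp(m^{1/2-o(1)})$. Appendix B gives the construction and the last two examples in Table I.

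| Eigenvector | Spread $\mathcal H(v)$ |
|---|---|
| Perron vector, positive weights | $O(\Delta\log m)$ (classical) |
| Isolated outer eigenvalue | $O(\Delta\log^2m)$ |
| General outer eigenvalue | $\sqrt{\Delta m}$ at worst, up to logarithms |
| Unrestricted eigenvalue | can exceed $cm$ with $\Delta=2$ |
| Outer eigenvalue, exactly tuned weights | can be infinite |

*Table I. Spread in strongly connected networks. The second and third rows assume the hypotheses of Theorem 1.*

### C. Synchronisation and amplification with long-range interactions

**Theorem 3.** *Consider (2) with $r>4$. Let the network be imprecise, and let it consist of the chain $1\to2\to\dots\to\Omega$ with nominal weights one, together with any further links of positive nominal weight.*

*(a) If the network is strongly connected, then with probability at least $1-m^{-R}$,*
$$
\sup_{0<D<D_c}\mathcal A(D)\le C\sqrt{\Delta m}\,\log^2m .
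$$

*(b) On the event in (a), suppose that at $D_c$ the only imaginary eigenvalues of $J$ are a simple pair $\pm i\omega_c\ne0$. As $D\uparrow D_c$, the dominant frequency of every node tends to $\omega_c$, every $PLV_{ab}$ tends to one, and $\mathcal A\to20\,\mathcal H(v)/\log10$, where $v$ is the critical eigenvector of $W$.*

*(c) If node 1 receives no link, then $\mathcal A(D)\to\infty$ as $D\uparrow D_c$, for every realisation.*

Part (a) requires no stability margin. In particular, a strongly connected network with $O(\Omega)$ links can match the chain's amplification, $\mathcal A\ge c\Omega$, only if its diameter is at least of order $\Omega/\log^4\Omega$, outside the exceptional event. The proof is in Appendix C.

## IV. DISCUSSION AND CONCLUSION

Theorem 3 gives a rigorous counterpart to the role of the first node observed in [3]. Without input, that node keeps its own noise level while the critical mode grows elsewhere. In a strongly connected imprecise network, the critical mode reaches every node, and Theorem 1 bounds how weakly it can do so.

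Theorem 2 shows that short paths alone do not make the amplitudes comparable in the Perron–Frobenius sense. Many nearly critical modes, combined with inhibitory feedback, can shield a node from its neighbours in a narrow band without any precise weight.

The results have definite limits. Sharpness is proved for signed networks and uses the sharp edge of the uniform distribution. We do not know whether the exponent improves for smooth densities or for the positive Laplacians of Theorem 3. The logarithmic factors are not optimised. Finally, Theorem 3 takes the large-volume limit first, so it does not describe the saturated oscillations beyond $D_c$. Nor does it cover the identical long-range weights simulated in [3].

## APPENDIX A: THE UPPER BOUND

Write
$$
f(z)=\det(z-W),\qquad c_{ab}(z)=\operatorname{adj}(z-W)_{ab},\qquad G_{ab}=c_{ab}/f.
$$
The absolute row sums of $W$ are at most $2R$, so the spectrum lies in $|z|\le2R$. Let $\mathbb D=\{|z|\le30R\}$.

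For a set $P$ of nodes, let $f_P$ be $f$ with all weights into $P$ set to zero. This is $z^{|P|}$ times the principal minor of $z-W$ with $P$ deleted. Jacobi's complementary minor identity gives
$$
f_P/f=\det\,(zG_{ab})_{a,b\in P}. \tag{A1}
$$
The density bound gives, uniformly in $y\in\mathbb C$ and $0<t\le1/2$,
$$
\mathbb E|\xi-y|^{-1/2}\le C,\qquad \mathbb E\log\Big(1+\frac t{|\xi-y|}\Big)\le Ct\log\frac1t. \tag{A2}
$$

### 1. Estimates along a path

Fix a set $\pi$ of nodes and condition on all weights into other nodes. Let $F$ be a complex function that is affine in each row $w_b=(w_{ba})_a$, $b\in\pi$, separately. Let $\|F\|$ be its maximum modulus over real rows with $\sum_a|w_{ba}|\le R$. The following is a fractional moment estimate in the spirit of [13].

**Lemma 1.** *If $F\not\equiv0$, then $\mathbb E(\|F\|/|F|)^{1/2}\le m^{C|\pi|}$.*

*Proof.* For one row, write $F=F_0+\sum_aF_aw_{ba}$ and $\mu=\max_a|F_a|$. If $|F_0|\ge2R\mu$, the ratio is at most 3. Otherwise $\|F\|\le3R\mu$. Conditionally on the other weights, $|F|\ge\mu m^{-R}|\xi-y|$, where $\xi$ belongs to a largest coefficient. Now use (A2).

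For several rows, start at a maximiser and replace its rows by the random ones, one at a time. The ratio telescopes. Given the earlier rows, the square root of each factor has expectation at most $m^C$. ∎

For each ordered pair $(a,b)$, fix a shortest path $\pi:\ b=b_0\to\dots\to b_k=a$, allowing $k=0$. The norm for this pair refers to its path. We claim that
$$
|f_\pi|\le\|f\|,\qquad |f_\pi|\le|z|^{k+1}\|c_{ab}\|,\qquad |z^2c_{ab}c_{ba}|\le2\|f\|^2. \tag{A3}
$$

The first bound holds because zero rows are admissible.

For the second, $c_{ab}$ is the determinant of $z-W$ with row $b$ replaced by $e_a^T$. For $1\le j\le k$, give the link $b_{j-1}\to b_j$ weight $x_j$ and set the other weights into $b_j$ to zero. The coefficient of $x_1\cdots x_k$ is a determinant whose rows in $\pi$ are $e_{b_k}^T$ and $(\theta e_{b_j}-e_{b_{j-1}})^T$. These rows vanish outside $\pi$ and form a block of determinant $\pm1$. The coefficient is therefore $\pm f_\pi/z^{k+1}$. It is also a signed average of the values at $x_j=\pm1$, so its modulus is at most $\|c_{ab}\|$.

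For the third, (A1) gives $z^2c_{ab}c_{ba}=f_{\{a\}}f_{\{b\}}-ff_{\{a,b\}}$ when $a\ne b$, and $zc_{aa}=f_{\{a\}}$.

Since $f_\pi(8R)\ne0$, the second bound and Lemma 1 also show that each $c_{ab}$ is almost surely a nonzero polynomial.

### 2. Separating eigenvalues from zeros

**Lemma 2.** *There is $\tau=m^{-C_1}\le\min\{1/(4m),1/(2R)\}$ such that the following holds with probability at least $1-m^{-R}/3$. For every simple eigenvalue $\lambda$ with $|\lambda|\ge1/(2R)$, there is a node $b$ for which no polynomial $c_{ab}$ vanishes within distance $2\tau$ of $\lambda$.*

*Proof.* A simple eigenvalue is homogeneous of degree one in the weights, so $\sum_ew_e\,\partial\lambda/\partial w_e=\lambda$. Hence some link $e$ has $|\partial\lambda/\partial w_e|\ge1/(2R^2m)$.

Fix a link $e$, let $b$ be its target, and condition on all weights except $x=w_e$. The polynomials $c_{ab}$ do not depend on $x$, and together they have at most $\Omega^2$ zeros. Call $x$ bad if some simple eigenvalue satisfying this derivative bound lies within $2\tau$ of one of these zeros.

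Write $f=A+xB$, where $\deg B<\deg A=\Omega$. At such an eigenvalue $B(\lambda)\ne0$, and the nonconstant rational function $\chi=-A/B$ satisfies
$$
\chi(\lambda)=x,\qquad |\chi'(\lambda)|\le2R^2m .
$$
Thus $\lambda$ lies on the real algebraic curve $\operatorname{Im}(A\bar B)=0$, of degree at most $2\Omega$. By Crofton's formula, this curve has length at most $4\pi\Omega\tau$ in any disc of radius $2\tau$. The bad values of $x$ therefore have measure at most $2R^2m\cdot\Omega^2\cdot4\pi\Omega\tau$.

Multiply by the density bound $m^R/\varepsilon$, sum over the $m$ links, and take $C_1$ large. ∎

### 3. Cancellation near an outer point

Let $\langle\cdot\rangle_\zeta$ denote the area mean over the disc of radius $\tau$ about $\zeta$.

**Lemma 3.** *With probability at least $1-m^{-R}/3$, for every outer $\zeta$ with $1/R\le|\zeta|\le4R$, every $\gamma\in[1/m,1]$ and all $a,b$,*
$$
\big|\langle\log|G_{ab}|\rangle_\zeta\big|\le C\Big(\frac{\Delta\log m}\gamma+n(\zeta,\gamma)\Big)\log m. \tag{A4}
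$$

*Proof.* Apply Lemma 1, (A3), Markov's inequality and a union bound. With the stated probability, all pairs satisfy
$$
\int_{\mathbb D}\Big[(\|f\|/|f|)^{1/2}+|f_\pi/c_{ab}|^{1/2}\Big]\,d^2z\le e^X,\qquad X=C\Delta\log m. \tag{A5}
$$
The rest is deterministic. Put $Q=f_\pi/f$ and $Y=X/\gamma+n(\zeta,\gamma)$.

*A point where $Q$ is not too small.* Let $\nu$ be the unit normal at $\zeta$ pointing into the half-plane without eigenvalues. Consider the closed disc with centre $z_0=\zeta+12R\nu$ and radius $12R-\gamma/8$. It stays at least $\gamma/8$ from the spectrum. Subharmonicity of $|Q|^{1/2}$ and (A5) give $\log|Q|\le CX$ on this disc.

Since $|z_0|\ge8R$, the absolute row sums of $z_0G(z_0)-I$ are at most $1/3$. By (A1), $|Q(z_0)|\ge(2/3)^{\Delta+1}$. A fraction at least $c\gamma$ of the boundary circle lies within $\gamma/4$ of $\zeta$. The mean value inequality for $\log|Q|$ therefore gives a point $z_1$ on that arc with
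$$
\log|Q(z_1)|\ge-CX/\gamma .
$$

*Passing to the small disc.* Remove the nearby poles by setting
$$
\widetilde Q(z)=Q(z)\prod_{|\lambda_j-\zeta|\le\gamma}\frac{z-\lambda_j}{2\gamma}.
$$
On $|z-\zeta|<\gamma$ this function is holomorphic and $|\widetilde Q|\le|Q|$. By (A5) and subharmonicity, $\psi=\log|\widetilde Q|-CX$ is nonpositive on $|z-\zeta|\le\gamma/2$. At $z_1$, each factor in the product has modulus at least $1/16$. Hence $\psi(z_1)\ge-CY$.

Let $N(t)$ be the mean of $\psi$ on the circle of radius $t\gamma/2$ about $\zeta$. For $t=3/4$ the Poisson kernel at $z_1$ is at least $1/5$, so $N(3/4)\ge5\psi(z_1)$. The function $N$ is convex in $\log t$, and $N(1)\le0$. It follows that $N(t)\ge-CY\log(1/t)$ for $t\le3/4$. Integrating over radii gives
$$
\langle\log|Q|\rangle_\zeta\ge-CY\log m .
$$

*The resolvent entries.* By Jensen's inequality and (A5), the means of $\log|f_\pi/c_{ab}|$ and $\log(\|f\|/|f|)$ are at most $CX$. The first of these bounds yields
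$$
\langle\log|G_{ab}|\rangle_\zeta\ge-CY\log m
$$
for every pair. The second, with (A3) and $|z|\ge1/(2R)$, yields $\langle\log|G_{ab}G_{ba}|\rangle_\zeta\le CX$. Subtracting the lower bound for $(b,a)$ proves the upper bound for $(a,b)$. ∎

### 4. Counting nearby eigenvalues

We count eigenvalues through the logarithmic potential, an approach that goes back to [14].

**Lemma 4.** *With probability at least $1-m^{-R}/3$, for all $1/R\le|\zeta|\le4R$ and $\gamma\in[1/m,1]$,*
$$
n(\zeta,\gamma)\le C(m\gamma+\sqrt m)\log m .
$$

*Proof.* We may assume $\gamma\le1/(16R)$, since otherwise $n\le m$ suffices. Put $U(z)=\mathbb E\log|f(z)|$ for $z\ne0$.

Homogeneity gives $f(z';w)=(z'/z)^\Omega f(z;(z/z')w)$. Suppose $t=|z/z'-1|\le1/2$, and multiply the weights by $z/z'$ one at a time. Since $f$ is affine in each weight, each step increases $\log|f|$ by at most $\log(1+t/|\xi-y|)$, with $y$ independent of the factor $\xi$ concerned. By (A2),
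$$
U(z')-U(z)\le Cmt\log(1/t).
$$
Thus $U$ varies by at most $Cm\gamma\log m$ on $|z-\zeta|\le2\gamma$.

Next, resampling one factor changes $\log|f(z)|$ by at most
$$
\log(1+|\xi-y|^{-1})+\log(1+|\xi'-y|^{-1}).
$$
By (A2) and Jensen's inequality, the Doob martingale differences $d_e$ of $\log|f(z)|$ satisfy $\mathbb E[e^{|d_e|/2}\mid\text{past}]\le C$. Hence $\mathbb E[e^{td_e}\mid\text{past}]\le1+Ct^2$ for $|t|\le1/4$, and
$$
\mathbb E\exp\frac{|\log|f(z)|-U(z)|}{4\sqrt m}\le C .
$$
With the stated probability, the integral of this exponential over $\mathbb D$ is at most $m^C$. By Jensen's inequality, the mean of $|\log|f|-U|$ is then at most $C\sqrt m\log m$ on every disc in $\mathbb D$ of radius at least $1/m$.

The area means of $\log|f|$ over the discs of radii $2\gamma$ and $\gamma$ about $\zeta$ therefore differ by at most $C(m\gamma+\sqrt m)\log m$. Every eigenvalue contributes a nonnegative amount to this difference. Each one within $\gamma$ of $\zeta$ contributes at least $\log2-3/8>0$. ∎

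### 5. Proof of Theorem 1

Work on the intersection of the three events. Let $\zeta$ be outer, with $1/R\le|\zeta|\le4R$, and let $\mathcal B$ be the right side of (A4) for any admissible $\gamma$. By Lemma 4, the choice $\gamma=\sqrt{\Delta/m}$ gives $\mathcal B\le C\sqrt{\Delta m}\log^2m$.

If no eigenvalue lies within $\tau$ of $\zeta$, subharmonicity gives
$$
|G_{ab}(\zeta)|\le e^{\mathcal B}\quad\text{for all }a,b. \tag{A6}
$$
If a simple eigenvalue does lie within $\tau$, take the node $b$ from Lemma 2. Each ratio $c_{ab'}/c_{a'b}=G_{ab'}/G_{a'b}$ is holomorphic on the disc of radius $\tau$ about $\zeta$. Hence
$$
c_{a'b}(\zeta)\ne0,\qquad |c_{ab'}(\zeta)|\le e^{2\mathcal B}|c_{a'b}(\zeta)|\quad\text{for all }a,a',b'. \tag{A7}
$$
At $\zeta=\lambda$, column $b$ of the adjugate is an eigenvector. Setting $b'=b$ in (A7) proves (3) and (4). ∎

## APPENDIX B: CONSTRUCTIONS

We prove Theorem 2 with the parameters
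$$
\delta=h^{-7},\qquad \eta=h^{-5},\qquad \rho=1-1/h,\qquad s_0=h^{10}/M .
$$
Write $z=1+s$ and consider only $\operatorname{Re}s\ge s_0$. The **near region** is $|s|\le\delta$, and the **far region** is $|s|>\delta$.

The symbol $\alpha$ denotes any positive constant of size $1+O(\delta)$ times a bounded nonnegative power of $1/z$. Thus $|\alpha|\le1+O(\delta)$ everywhere, and $\alpha=1+O(\delta)$ in the near region.

### 1. Modules

A *module* is a subnetwork attached to the rest only through a source $a$ and a target $b$. Ours are acyclic except for self-links of weight in $(0,1]$. Their internal nodes can therefore be eliminated from $zv=Wv$. This leaves a term $t(z)v_a$ in the equation for $b$, and we call $t$ the transfer function.

A *bundle of strength $\beta$* consists of $j=\lceil h^{16}\rceil$ parallel two-link paths. Each has nominal weights $1/\mathbb E\xi$ and $\beta/(j\,\mathbb E\xi)$. By Hoeffding's inequality, its transfer function is $\alpha\beta$, except with probability $2e^{-ch^2}$.

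To combine two modules, place them between new nodes $a_1,b_1$ and $a_2,b_2$. Add unit bundles
$$
a\to a_1,\quad a\to a_2,\quad b_1\to a_2,\quad b_1\to b,\quad b_2\to b .
$$
The combined transfer function is
$$
t=\alpha_1t_1+\alpha_2t_2+\alpha_3t_1t_2. \tag{B1}
$$
Combine $M$ modules by repeating this along a complete binary tree, as in a parallel prefix circuit [15]. The resulting transfer function $T$ approximates $\prod_i(1+t_i)-1$, while distances from the source and to the target increase by only $O(h)$.

**Lemma 5.** *The transfer function $T$ has the following properties.*

*(i) Everywhere, $1+|T|\le\exp(2\sum_i|t_i|)$.*

*(ii) In the near region, suppose $|t_i|\le1/2$ and put $\ell_i=\log(1+t_i)$. Suppose that the leaf set $I$ of every subtree satisfies*
$$
\operatorname{Re}\sum_{i\in I}\ell_i\ge\eta\sum_{i\in I}|\ell_i|-1 .
$$
*Then $1+T=e^\ell$, with $|\ell-\sum_i\ell_i|\le\eta\sum_i|\ell_i|$.*

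*Proof.* By (B1),
$$
\log(1+|t|)\le(1+C\delta)\big[\log(1+|t_1|)+\log(1+|t_2|)\big].
$$
Since $(1+C\delta)^h\le2$, this proves (i).

For (ii), we show by induction that the error at height $j$ is at most $((1+C\delta)^j-1)\sum_I|\ell_i|$. This is at most $\eta\sum_I|\ell_i|$. If the claim holds for two children, their logarithms $\ell',\ell''$ have real part at least $-1$. For such a logarithm, $|e^{-\ell}|\le e$ and $|1-e^{-\ell}|\le C\min(1,|\ell|)$. Equation (B1) gives
$$
(1+t)e^{-\ell'-\ell''}=1+O(\delta)\min(1,|\ell'|+|\ell''|).
$$
Taking logarithms completes the induction. ∎

### 2. A resonator made from imprecise parts

Take a node with a self-link of nominal weight one. Precede it by a bundle of strength $\rho\varepsilon/M$ and follow it by a unit bundle. Its transfer function is
$$
t_i=\alpha\,\frac{\rho\varepsilon}{M(s+x_i)},\qquad x_i\ \text{uniform on }[0,\varepsilon].
$$
A *resonator* is the tree combination of $M$ such modules.

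Let $F(x)=(\varepsilon/M)\#\{i:x_i\le x\}$. Bernstein's inequality on a grid of spacing $\varepsilon/M$ gives
$$
|F(x)-x|\le Ch\sqrt{(x+s_0)/M}\quad\text{on }[0,\varepsilon],
$$
except with probability $CMe^{-ch^2}$. Integrate by parts against $1/(s+x)$ and $1/|s+x|$. Both errors are $O(h/\sqrt{Ms_0})=O(h^{-4})$. Uniformly in $s$, we obtain
$$
\frac\varepsilon M\sum_i\frac1{s+x_i}=\log\frac{s+\varepsilon}s+O(h^{-4}),\qquad 
\sum_i|t_i|\le2\log\Big(1+\frac\varepsilon{|s|}\Big)+1\le Ch .
$$

Moreover $|t_i|\le h^{-10}$, and every $1/(s+x_i)$ has positive real part. In the near region, each partial sum of the $\ell_i$ therefore has real part at least $-C\delta h$, while $\eta\sum_i|\ell_i|=O(h^{-4})$. Lemma 5 applies. With $g(s)=(\varepsilon/s)^\rho$, it gives
$$
T_{\rm res}=g\,(1+O(h^{-4}))\ \ \text{(near)},\qquad |T_{\rm res}|\le Ch^{28}\ \ \text{(far)}. \tag{B2}
$$
In the first estimate we used $|s|\le\delta$ and $1/|g|=O(\delta)$. The choice of $\rho$ provides a phase margin:
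$$
\operatorname{Re}g\ge|g|\sin\frac\pi{2h}\ge|g|/h. \tag{B3}
$$

### 3. Shielding a node

Put each of $M$ independent resonators in series with a bundle of strength $1/(Mh^{30})$. Combine them in a second tree, with transfer function $T$.

In the far region, Lemma 5(i) gives $T=O(h^{-2})$. In the near region $|g|\le M$, so every leaf has
$$
\ell_i=\frac g{Mh^{30}}\,(1+O(h^{-4})).
$$
By (B3), Lemma 5(ii) applies and yields $|1+T|\ge\exp(|g|/(2h^{31}))$.

Attach this module as a loop at one node, closing it with a bundle of strength $-1$. The equation at that node becomes $\Phi v=\text{external input}$, where $\Phi=z+\alpha T$. In the near region, $\Phi=\alpha(1+T)+O(\delta)$. Hence
$$
|\Phi|\ge\tfrac12\ \ \text{everywhere},\qquad |\Phi|\ge\tfrac12\exp\frac{|g|}{2h^{31}}\ \ \text{(near)}. \tag{B4}
$$

### 4. Proof of Theorem 2

Form a ring $0\to1\to\dots\to k\to0$ with nominal weights $1/4$. Give each of the nodes $1,\dots,k$ a shielding loop. Give node $0$ a loop consisting of one resonator and a bundle of strength $1/g(4s_0)$.

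The network has the stated size and diameter. Its input strengths are at most 3, and its nominal weights have modulus at least $m^{-3}$. A union bound shows that all the preceding estimates hold with probability at least $1-1/m$.

By the Schur complement formula, the eigenvalues with $\operatorname{Re}s\ge s_0$ are, with multiplicity, the roots of
$$
z-\alpha\frac{T_{\rm res}}{g(4s_0)}=\frac{\prod_{\rm ring}w_e}{\prod_{j=1}^k\Phi_j}. \tag{B5}
$$
By (B4), the right side has modulus at most $1/8$. Also $g(4s_0)\ge cMh^{-10}\ge ch^{30}$, so (B2) excludes roots in the far region.

In the near region, use the injective coordinate $y=(4s_0/s)^\rho$. The left side of (B5) equals
$$
1-y+O(h^{-4})(1+|y|).
$$
Every root thus has $|y-1|<1/4$. The closure of this disc corresponds to points of the near region, and Rouché's theorem gives exactly one root in it. This root is simple and rightmost. It is real because $W$ is real.

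At this eigenvalue $|g|\ge cMh^{-10}$. The eigenvector satisfies $\Phi_jv_j=w_{j,j-1}v_{j-1}$, and $v_0\ne0$. By (B4),
$$
|v_k/v_0|\le\exp(-ckMh^{-41}).
$$
Finally, $\sqrt{\Delta m}\le CkMh^9$ and $h\le C\log m$. ∎

### 5. The two examples in Table I

For exactly tuned weights, take the Laplacian of the undirected three-node path. Its spectrum is real, so every eigenvalue is outer. It has the eigenvector $(1,0,-1)$.

For an unrestricted eigenvalue, take $\theta=0$ and a chain of $n$ nodes with nominal weights one. Add a hub $b$ that sends nominal weight one to each chain node and receives $1/n$ from each. Add a node $a$ with a self-link of nominal weight $1/4$, joined to $b$ in both directions with nominal weight one. The diameter is 2 and $m=3n+2$.

For $z\in[1/16,3/8]$, positivity shows that the loop through the chain has transfer function $T(z)\ge c(4/3)^n/n$. For large $n$, the eigenvalue equation
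$$
z-w_{aa}=\frac{w_{ab}w_{ba}}{z-T(z)}
$$
has a root in that interval, by the intermediate value theorem. There $|v_b/v_a|=w_{ba}/|z-T(z)|\le e^{-cm}$.

## APPENDIX C: POWER SPECTRA AND PHASE LOCKING

Put $\kappa=rD/8$ and $q(s)=(s+1)^2+\omega_0^2$. Triangularising $W$ gives
$$
\det(s-J)=\prod_\lambda\big(q(s)+\kappa\lambda\big),
$$
where the product runs over the eigenvalues of $W$. For $D\le D_c$, the spectrum of $W$ therefore lies in the convex set
$$
\mathcal K_\kappa=\{\lambda:\ |\mu|+\operatorname{Re}\mu\le2,\ \ \mu=-\omega_0^2-\kappa\lambda\}.
$$
Its boundary consists of the points $z(\omega)=-q(i\omega)/\kappa$. All these points are outer.

The mean eigenvalue is real and at most $-1/4$, because of the chain. It lies in $\mathcal K_\kappa$ by convexity, so $\kappa\le4(1+\omega_0^2)$. In particular, $D_c\le C$. Since $|q(i\omega)|\ge1$, we may enlarge $R$ so that $|z(\omega)|\ge1/R$ for all $D\le D_c$.

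The eigenvalues of $W$ are almost surely simple. Indeed, the discriminant is a polynomial in the weights, and it is nonzero for the bare chain with distinct positive weights.

The matrix $S$ has rank one. With $V=(s-E)^{-1}$ and $z=-q(s)/\kappa$, the Sherman–Morrison formula gives
$$
(s-J)^{-1}=I\otimes V+(zG(z)-I)\otimes zVSV .
$$
The first row of $zVSV$ is
$$
-\frac{s+1-\omega_0}{2\omega_0\,q(s)}\,\big(s+1-\omega_0,\ -s-1-\omega_0\big).
$$
Because $\omega_0>1$, its norm on the imaginary axis is bounded above and below by positive constants.

The power spectrum $P_a(\omega)$ is the squared norm of the excitatory row of $(i\omega-J)^{-1}$ at node $a$. If $N_a(\omega)$ is the Euclidean norm of row $a$ of $zG(z)$ at $z=z(\omega)$, then
$$
cN_a-C\le\sqrt{P_a}\le CN_a+C. \tag{C1}
$$
Also $\sigma_a\ge c$. To see this, expand $(i\omega-J)^{-1}$ in a Neumann series at a large fixed $\omega$, using the bounded absolute row sums of $J$.

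**Part (a).** Take $\mathcal B=C\sqrt{\Delta m}\log^2m$. If $|z|>4R$, then $N_a\le2$. Otherwise (A6) or (A7) applies. In every case,
$$
N_a(\omega)\le C\sqrt m\,e^{2\mathcal B}\big(1+N_{a'}(\omega)\big)
$$
for all $a,a',\omega$ and $D<D_c$. Equation (C1) and $\sigma_{a'}\ge c$ give $\sigma_a\le Cme^{4\mathcal B}\sigma_{a'}$, which proves (a).

**Part (b).** The critical eigenvalue $\lambda=z(\omega_c)$, evaluated at $D_c$, satisfies the hypotheses of Theorem 1. Its eigenvector $v$ therefore has no zero entry.

For $D$ near $D_c$, let $s_c$ be the eigenvalue of $J$ that tends to $i\omega_c$. Its eigenvector is
$$
v\otimes(s_c+1-\omega_0,\ s_c+1+\omega_0),
$$
whose excitatory entries are nonzero. For the fixed network, and uniformly over $\omega\ge0$ and $D$ near $D_c$, the response row at node $a$ is
$$
\frac{v_a\,l^T}{i\omega-s_c}+O\Big(\frac1{1+\omega}\Big).
$$
The vector $l$ is independent of $a$ and has a nonzero limit. Hence the peak frequency tends to $\omega_c$, and
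$$
\sigma_a\sim\frac{|v_a|^2\|l\|^2}{(\operatorname{Re}s_c)^2}.
$$
This gives the limit of $\mathcal A$.

The analytic signal retains only positive frequencies. At node $a$ it equals $v_aZ(t)$ plus a remainder of bounded variance, where $Z$ is a common complex Gaussian process whose variance diverges. Thus $e^{i(\phi_a-\phi_b)}$ converges in probability to the phase of $v_a/v_b$. These stationary Gaussian processes have absolutely continuous spectra and are ergodic. Time averages equal expectations, so $PLV_{ab}\to1$.

**Part (c).** Node 1 evolves autonomously, so $\sigma_1$ does not depend on $D$. At $D_c$, some $z(\omega_*)\ne0$ is an eigenvalue of $W$. Hence $\max_aN_a(\omega_*)\to\infty$ as $D\uparrow D_c$, and (C1) gives $\mathcal A\to\infty$. ∎
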